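# The Value of Covariates in Parametric Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric conditional Monte Carlo estimator of Liao and Stachurski uses covariate data to estimate a stationary density at the root-$n$ rate. We determine how large the minimax mean integrated squared error can be when the covariates are not observed. Suppose that the parameter set is compact in $\mathbb R^M$, the observations are uniformly geometrically $\beta$-mixing, and sample averages obey an $L_2$ variance bound with constant $\Gamma$. If the density is $C^s$ in the parameter, the error is at most $(1+o(1))\Gamma M\log n/(sn)$. This bound is attained, constant included, in a model where covariates give order $1/n$. For Gevrey smoothness the worst order is $\log\log n/n$. Within an admissible Denjoy–Carleman class, order $1/n$ is always achievable without covariates if and only if the class is quasi-analytic. We also treat a Gaussian two-regime model with bounded density, one known regime and known autocorrelation $\lambda\in[0,1/2]$. There, observing the regime is worth a factor of order $\min\{\log n,1/\lambda\}$, and a factor of order $\log n$ if the time order is discarded.

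## 1. Introduction

A model that links a variable of interest to covariates offers two sources of information about its density: observations of the variable and observations of the covariates. Liao and Stachurski (2011), henceforth LS, show how to use both. This paper asks how large the resulting improvement can be.

The setting is a stationary process satisfying

$$Y_t=G(X_t,\xi_t,\theta),\qquad X_{t+1}=H(X_t,\eta_{t+1},\theta),\qquad \theta\in\Theta\subset\mathbb R^M \tag{1}$$

with IID shocks. We write

- $p(\cdot\mid x,\theta)$ for the conditional density of $Y_t$ given $X_t=x$,
- $\phi(\cdot,\theta)$ for the stationary distribution of $X_t$,
- $f_\theta=\int p(\cdot\mid x,\theta)\,\phi(dx,\theta)$ for the density to be estimated.

The parametric conditional Monte Carlo (PCMC) estimator takes an estimate $\hat\theta_n$, simulates $m$ steps of the covariate process at $\hat\theta_n$, and averages $p(\cdot\mid x,\hat\theta_n)$ over the simulated states. Apart from simulation error, LS obtain the rate $n^{-1/2}$ in $L_2$. Their theorem needs a root-$n$ estimator of $\theta$, which may not exist when the covariates are latent.

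To measure what is lost in that case, we use the minimax mean integrated squared error (MISE)

$$R_n:=\inf_{\hat f}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\hat f-f_\theta\|^2$$

where $\|\cdot\|$ is the $L_2$ norm and $\hat f$ ranges over functions of $Y_1,\dots,Y_n$. We write $R_n^X$ for the same quantity when $\hat f$ may also use $X_1,\dots,X_n$.

Two comments on this formulation are useful. First, $\theta$ need not be identified from the law of $Y_t$, and the derivative of $\theta\mapsto f_\theta$ need not have full rank. Second, our concern is with rates. Even when $R_n$ and $R_n^X$ have the same order, covariates may be worth a large constant factor.

Under the assumptions of section 2, the worst case is determined by the smoothness of $\theta\mapsto f_\theta$:

| Smoothness | Largest possible growth of $nR_n$ |
|---|---|
| $C^s$ | $(1+o(1))\,(\Gamma M/s)\log n$ |
| Gevrey of order $\gamma>1$ | order $\log\log n$ |
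| any admissible non-quasi-analytic class | unbounded |
| any admissible quasi-analytic class | bounded |

Each of the first three rows is realized by a model that meets all the conditions of LS, and in which the PCMC estimator has MISE of order $1/n$. In section 4 we show that a logarithmic gain also occurs in their regime switching model, where it competes with the information in the order of the sample.

The intuition is geometric. A smooth family of densities can return to the same point many times, leaving in a new orthogonal direction each time. Covariates reveal which direction has been taken, and without them one pays for a search. Quasi-analyticity makes the set of directions relatively compact.

The closest comparisons in the literature concern constants: the simulations of LS against the estimator of Zhao (2010), the analysis of plug-in look-ahead estimators by Azaïs et al. (2026), and the calculation by Smiga et al. (2023) of the information in a histogram. For independent data, upper bounds of order $\log n/n$ follow from the entropy methods of Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Theorem 2.1 finds the exact worst-case constant and allows dependence. Its proof adapts the chain rule argument of Yang and Barron.

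Resolution of singularities was brought to statistics by Watanabe (2009), who obtains rates for analytic models at a fixed true distribution. We borrow his device of dividing by a monomial, and apply it to pairs of parameters to obtain uniformity. For location mixtures, related local entropy bounds are due to Gassiat and van Handel (2014) and Doss et al. (2023). The logarithmic cost of locating a narrow bump is familiar from multiscale testing (Dümbgen and Walther, 2008), and Abraham et al. (2023) study parameter estimation for hidden Markov models near independence. To our knowledge, the characterization by quasi-analyticity and the rate $\min\{\log n,1/\lambda\}/n$ are new.

Section 2 states the general results and section 3 interprets them. Sections 4 and 5 treat applications and misspecification. Proofs are collected in section 6.

## 2. Smoothness and Rates of Convergence

We assume that $(Y_1,\dots,Y_n)$ has a Lebesgue density and that $f_\theta\in L_2$. Except in section 4.2, $\Theta$ is compact. Let $F(\theta):=f_\theta$. Smoothness of $F$ always refers to a map into $L_2$ defined on an open neighborhood of $\Theta$.

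**Assumption 2.1.** For all $\theta\in\Theta$, $n\ge1$ and $h\in L_2$,

$$\operatorname{Var}_\theta\sum_{t=1}^n h(Y_t)\le\Gamma n\|h\|^2$$

If $f_\theta\le B$ and the correlation between $h(Y_0)$ and $h(Y_k)$ is always at most $\rho^k$, where $\rho<1$, one can take $\Gamma=B(1+\rho)/(1-\rho)$.

Let $\beta_\theta(k)$ be the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge k}$ and the product of their laws.

**Assumption 2.2.** The sequence $\sup_\theta\beta_\theta(k)$ decays geometrically.

This is a uniform counterpart of the ergodicity assumption in LS. Their full set of conditions is as follows.

1. The densities $p$ and $\phi$ are $C^1$ in $\theta$. Near the true parameter, the gradient of $p\phi$ is dominated by a function $\bar g(x,y)$ with $\int(\int\bar g\,dx)^2dy<\infty$.
2. The process $\{X_t\}$ is $V$-uniformly ergodic.
3. The limit of $\sqrt n(\hat\theta_n-\theta)$ is a nondegenerate centered normal law.

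We call (1) a *benchmark model* if $\Theta=[0,1]^M$, the pairs $(X_t,Y_t)$ are IID, these three conditions hold at every $\theta$, and both $R_n^X$ and the maximal MISE of the PCMC estimator with $m\ge n$ have exact order $1/n$.

**Theorem 2.1.** *Let $s\ge1$ be an integer.*

*(a) If assumptions 2.1–2.2 hold and $F$ is $C^s$, then*

$$\limsup_{n\to\infty}\frac{nR_n}{\log n}\le\frac{\Gamma M}{s}$$

*(b) For every $\Gamma>0$ and $M\ge1$, some benchmark model satisfies these hypotheses and has $nR_n/\log n\to\Gamma M/s$.*

To describe greater smoothness, call a sequence $L=(L_k)$ *admissible* if $1=L_0\le L_1$, the ratios $L_{k+1}/L_k$ are nondecreasing, and $\sup_{k\ge1}(L_{k+1}/L_k)^{1/k}<\infty$. The Denjoy–Carleman class $C\{L\}$ consists of the $C^\infty$ maps that satisfy, on each compact subset of their domain and for some $C$,

$$\|\partial^\alpha F\|\le C^{|\alpha|+1}\,|\alpha|!\,L_{|\alpha|}\qquad\text{for all }\alpha$$

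The choice $L_k=1$ gives the analytic maps, and $L_k=(k!)^{\gamma-1}$ gives the Gevrey class of order $\gamma$. The class is *quasi-analytic* when

$$\sum_{k\ge1}\frac{L_{k-1}}{kL_k}=\infty \tag{2}$$

**Theorem 2.2.** *Let $\gamma>1$.*

*(a) If assumptions 2.1–2.2 hold and $F$ is Gevrey of order $\gamma$, then $R_n=O(\log\log n/n)$.*

*(b) Some benchmark model satisfies these hypotheses and has $R_n$ of exactly this order.*

**Theorem 2.3.** *Let $L$ be admissible.*

*(a) If (2) holds, every model with $F\in C\{L\}$ that satisfies assumption 2.1 has $R_n=O(1/n)$. This rate is achieved by a function of a fixed finite number of sample averages $n^{-1}\sum_t h_i(Y_t)$.*

*(b) If (2) fails, there is a benchmark model with $F\in C\{L\}$, satisfying assumptions 2.1–2.2, with the following property. For every sequence of estimators $\hat f_n(Y_1,\dots,Y_n)$, there is a fixed $\theta$ under which $\sqrt n\|\hat f_n-f_\theta\|$ is not bounded in probability.*

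## 3. Observed vs Latent Covariates

**3.1. The gain from covariates.** Call a model *regular* if $\Theta$ contains a line segment on which $F$ is $C^1$ and nonconstant, and on which the Kullback–Leibler divergence between laws of $(X_t,Y_t)_{t\le n}$ is at most $Cn|\theta-\theta'|^2$. Le Cam's two-point bound, applied at distance $n^{-1/2}$ along this segment, gives $R_n^X\ge c/n$.

For regular models, the gain $R_n/R_n^X$ is therefore $O(\log n)$, $O(\log\log n)$ and $O(1)$ under the hypotheses of theorems 2.1(a), 2.2(a) and 2.3(a) respectively. These limits apply to every method of using the covariates. In the benchmark models of theorems 2.1 and 2.2, the PCMC estimator achieves the largest possible order of gain.

**3.2. Latent variables.** LS recommend their estimator for latent covariates as well. Theorem 2.3 shows how far their root-$n$ rate extends to that case without an assumption on $\hat\theta_n$. In a quasi-analytic class, no such assumption is needed. In every other admissible class, the rate can fail for all estimators, even at a fixed parameter value.

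## 4. Applications

**4.1. Gaussian and finite mixture models.** The normal density is an analytic $L_2$-valued function of its mean and its positive variance. Hence $F$ is analytic in the dynamic factor and AR(1) models of LS. It is also analytic in Gaussian switching models with finitely many regimes, positive variances and positive transition probabilities.

On compact sets of stable parameters, these models have bounded densities and geometrically decaying maximal correlations. Theorem 2.3(a) therefore gives $R_n=O(1/n)$. The parameter set may include points where factors or regimes are redundant.

**4.2. Markov regime switching model.** The picture changes when a regime can be both rare and narrow. Let $\{X_t\}$ be a stationary chain on $\{1,2\}$ with $\mathbb P(X_t=2)=\pi$ and autocorrelation $\lambda$. Thus $X_t$ copies $X_{t-1}$ with probability $\lambda$, and is otherwise drawn afresh from its stationary law.

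Given the chain, the $Y_t$ are independent. They have the standard normal density $\varphi$ in regime 1 and the $N(\mu,\sigma^2)$ density $g$ in regime 2, so that

$$f_\theta=\varphi+\pi(g-\varphi),\qquad \Theta=\{(\pi,\mu,\sigma):0<\pi\le\sigma\le\tfrac14,\ |\mu|\le1\}$$

This is the model of LS, section 4.4, with regime 1 and $\lambda$ known. The restriction $\pi\le\sigma$ ensures $f_\theta\le1$. Let $R_n^{\rm sym}$ be the minimax MISE over symmetric functions of $Y_1,\dots,Y_n$.

**Theorem 4.1.** *In this model, uniformly over $\lambda\in[0,1/2]$ and all large $n$,*

$$R_n^X\asymp\frac1n,\qquad R_n\asymp\frac{\min\{\log n,\,1/\lambda\}}{n},\qquad R_n^{\rm sym}\asymp\frac{\log n}{n}$$

*The first rate is attained by a PCMC estimator with $m\ge n$ that ignores the order of the pairs $(X_t,Y_t)$.*

LS point to both the covariates and the order of the sample as sources of efficiency. Here the two are substitutes. For fixed $\lambda>0$, either one gives the rate $1/n$, and discarding both costs a logarithm. The order of the sample starts to improve the rate when $\lambda\log n\to\infty$.

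## 5. Robustness

The estimator of theorem 2.3(a) uses the model only through the family $\{f_\theta\}$. It therefore has a guarantee that survives misspecification of both equations in (1).

**Proposition 5.1.** *Let $F\in C\{L\}$, where $L$ is admissible and satisfies (2). There is an integer $D$, depending only on $F$ and $\Theta$, with the following property. For every stationary process with marginal density $f\in L_2$ that obeys the variance bound in assumption 2.1, the estimator satisfies*

$$\mathbb E\|\hat f-f\|^2\le50\min_{\theta\in\Theta}\|f_\theta-f\|^2+\frac{32\,\Gamma D}{n}$$

## 6. Proofs

The letters $c$ and $C$ denote positive constants that may change between occurrences, and KL denotes Kullback–Leibler divergence. We use Fano's inequality in this form: if $N$ equally likely laws all have divergence at most $\kappa$ from a common law, the probability of identifying the true one is at most $(\kappa+\log2)/\log N$.

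### 6.1. Upper bounds

**Lemma 6.1.** *Let assumption 2.1 hold, and suppose we observe $k$ independent copies $B_1,\dots,B_k$ of $(Y_1,\dots,Y_b)$. Let $\Theta'\subset\Theta$. Suppose that $F(\Theta')$ has diameter at most $d$ and can be partitioned into $N$ sets of diameter at most $\varepsilon$. Then some estimator with values in the closed convex hull of $F(\Theta')$ has MISE at most*

$$\varepsilon^2+\frac{2(\Gamma+bd^2)\log N}{kb}\qquad\text{for all }\theta\in\Theta' \tag{3}$$

*Proof.* Give $\theta$ a finitely supported prior on $\Theta'$, and let $J$ be the cell containing $f_\theta$. Set

$$\bar f_i:=\mathbb E[f_\theta\mid B_1,\dots,B_i],\qquad h_i:=\mathbb E[f_\theta\mid B_1,\dots,B_i,J]-\bar f_i$$

Fix $i<k$ and values of $B_1,\dots,B_i,J$. Let $P$ be the conditional law of $B_{i+1}$ given all of these, and let $Q$ be its conditional law given $B_1,\dots,B_i$. Let $T$ be the sum of $h_i$ over the entries of a block. Then $\mathbb E_PT-\mathbb E_QT=b\|h_i\|^2$.

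Each $Q_t:=Q+t(P-Q)$ is a mixture of block laws with parameters in $\Theta'$. The variance of $T$ under $Q_t$ is therefore at most $(\Gamma b+b^2d^2)\|h_i\|^2$. Taylor's formula for $t\mapsto{\rm KL}(Q_t\|Q)$ (cf. Nishiyama and Sason, 2020), followed by the Cauchy–Schwarz inequality, gives

$${\rm KL}(P\|Q)=\int_0^1(1-t)\int\frac{(dP-dQ)^2}{dQ_t}\,dt\ \ge\ \frac{b\|h_i\|^2}{2(\Gamma+bd^2)}$$

The expectations of the left side sum, over $0\le i<k$, to the mutual information between $J$ and the data. This is at most $\log N$. Moreover, by orthogonality,

$$\mathbb E\|f_\theta-\bar f_k\|^2\le\mathbb E\|f_\theta-\bar f_i\|^2\le\varepsilon^2+\mathbb E\|h_i\|^2$$

Averaging over $i$ bounds the Bayes risk by (3).

Now fix a probability measure that dominates the laws of the data. The estimators in question form a bounded, closed, convex set in the corresponding Hilbert space of $L_2$-valued functions, and this set is weakly compact. Each Bayes risk is convex and norm continuous on it, hence weakly lower semicontinuous, and is affine in the prior. By the minimax theorem of Fan (1953), the minimax risk is attained and equals the supremum of the minimal Bayes risks. □

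**Lemma 6.2.** *Let assumptions 2.1–2.2 hold, let $F$ be $C^1$, and set $r_n:=(\log n)^2/\sqrt n$. Suppose that the part of $F(\Theta)$ in any ball of radius $r_n$ can be covered by $N_n$ sets of diameter $Cn^{-1/2}$. Then*

$$nR_n\le(2\Gamma+o(1))\log N_n+O(1)$$

*Proof.* Let $q:=\lceil(\log n)^2\rceil$ and $b:=q^2$. Extract $k:=\lfloor n/(b+q)\rfloor$ blocks of length $b$, separated by gaps of length $q$. Their joint law is within $k\beta_\theta(q)=o(1/n)$ of that of independent blocks. Our estimators have bounded loss, so we may treat the blocks as independent.

We first localize, combining the minimum distance method of Yatracos (1985) with the standard median-of-means device. Form $q$ groups of $\lfloor k/(\log n)^3\rfloor$ blocks. Each group holds $n_0\sim n/(\log n)^3$ observations. Let $\mathcal N\subset F(\Theta)$ be an $n^{-1/2}$-net of size $O(n^{M/2})$.

For each normalized difference $h$ of two points of $\mathcal N$, let $\hat m(h)$ be a median of the group averages of $h(Y_t)$. By the inequalities of Chebyshev and Hoeffding,

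$$\max_h|\hat m(h)-\langle h,f_\theta\rangle|\le2\sqrt{\Gamma/n_0}$$

except with probability $|\mathcal N|^2e^{-q/8}=o(1/n)$. Let $\tilde f$ minimize $\max_h|\hat m(h)-\langle h,u\rangle|$ over $u\in\mathcal N$, and let $u^*$ be the net point nearest to $f_\theta$. Taking $h$ along $\tilde f-u^*$ shows that, on the event above,

$$\|\tilde f-u^*\|\le2n^{-1/2}+4\sqrt{\Gamma/n_0}$$

Hence $\|\tilde f-f_\theta\|\le r_n$ for large $n$.

Apply lemma 6.1 to the unused blocks, with $\Theta'=\{\theta:\|f_\theta-\tilde f\|\le r_n\}$. These blocks are independent of $\tilde f$ and hold $(1-o(1))n$ observations. Since $br_n^2\to0$, the claim follows. □

*Proof of theorem 2.1(a).* Cover $\Theta$ by $O(n^{M/(2s)})$ cubes of side $n^{-1/(2s)}$. On each cube, $F$ is within $Cn^{-1/2}$ of a Taylor polynomial of degree $s-1$, whose values lie in a subspace of dimension at most $s^M$. A ball of radius $2r_n$ in that subspace is covered by $(\log n)^{O(1)}$ balls of radius $n^{-1/2}$. Thus lemma 6.2 applies with

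$$\log N_n=\frac{M}{2s}\log n+O(\log\log n)\qquad\square$$

*Proof of theorem 2.2(a).* Let $D:=\lceil\log n\rceil$. On a cube of side $w$, the Taylor polynomial of degree $D-1$ has error at most $C(CwD^{\gamma-1})^D$. For $w=cD^{1-\gamma}$ with $c$ small, this is $O(1/n)$, and $(\log n)^{O(1)}$ cubes cover $\Theta$. Each polynomial takes values in a subspace of dimension at most $D^M$.

Consider finitely many values of one polynomial that lie in a ball of radius $2r_n$ and are more than $n^{-1/2}$ apart. In the subspace, lay down a grid of mesh $(nD^M)^{-1/2}$ whose hyperplanes avoid these values. Any two of the values are separated by one of the $P=(\log n)^{O(1)}$ hyperplanes that meet the ball.

By Warren (1968), $P\ge M$ polynomials of degree at most $D$ in $M$ variables realize at most $(4eDP/M)^M$ strict sign patterns. So there are at most $(\log n)^{O(1)}$ such values. A maximal separated set is a net, and lemma 6.2 applies with $\log N_n=O(\log\log n)$. □

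### 6.2. Quasi-analytic families

We use resolution of singularities in the following form (Bierstone and Milman, 2004, section 5). Let $L$ be admissible and satisfy (2). Let $u\in C\{L\}$ be a real function, not identically zero, on a connected open set $U\subset\mathbb R^k$. Then each compact subset of $U$ is covered by finitely many images $\varpi([-1,1]^k)$, where $\varpi$ is a $C^\infty$ map from a larger open cube into $U$ and

$$u(\varpi(z))=z^\alpha w(z)$$

for a multi-index $\alpha$ and a smooth, nowhere vanishing function $w$.

**Lemma 6.3.** *Let $L$ be admissible and satisfy (2). If $F\in C\{L\}$ and $\Theta$ is compact, then the unit vectors*

$$\frac{F(\theta)-F(\theta')}{\|F(\theta)-F(\theta')\|}\qquad(\theta,\theta'\in\Theta,\ F(\theta)\ne F(\theta'))$$

*lie in a compact subset of $L_2$. The values of $F$ need not be densities.*

*Proof.* Set $\Delta(\theta,\theta'):=F(\theta)-F(\theta')$ and $u:=\|\Delta\|^2$. Leibniz's rule and $L_jL_k\le L_{j+k}$ show that $u\in C\{L\}$. Finitely many components of its domain meet $\Theta\times\Theta$, and we may ignore those on which $u$ vanishes identically. It therefore suffices to consider one of the maps $\varpi$ above.

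Since $u\ge0$, we have $\alpha=2\alpha'$ and $w>0$. Thus

$$\|\Delta(\varpi(z))\|=|z^{\alpha'}|\sqrt{w(z)}$$

If $\alpha'_1\ge1$, then $\Delta\circ\varpi$ vanishes on $\{z_1=0\}$, and

$$\Delta(\varpi(z))=z_1\int_0^1\partial_1(\Delta\circ\varpi)(tz_1,z_2,\dots)\,dt$$

The integral is a $C^\infty$ map into $L_2$. By continuity, its norm has the same form as before, with $\alpha_1'$ reduced by one. Repeating this in every coordinate gives $\Delta(\varpi(z))=z^{\alpha'}E(z)$, where $E$ is continuous and $\|E\|=\sqrt w>0$. The unit vectors arising from this map lie in the compact set $\{\pm E(z)/\|E(z)\|:z\in[-1,1]^{2M}\}$. □

Say that a subspace $V$ *captures* a set $\mathcal F\subset L_2$ if

$$\operatorname{dist}(u-u',V)\le\tfrac12\|u-u'\|\qquad(u,u'\in\mathcal F)$$

**Lemma 6.4.** *Let $V$ be finite dimensional and capture a compact set $\mathcal F$. There is an estimator $\hat f\in\mathcal F$, based on $\dim V$ sample averages, such that*

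$$\mathbb E\|\hat f-f\|^2\le50\operatorname{dist}(f,\mathcal F)^2+32\,\Gamma\dim V/n$$

*for every process as in proposition 5.1.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $V$, and let $(h_i)$ be an orthonormal basis of $V$. Set $\hat v:=\sum_i\{n^{-1}\sum_th_i(Y_t)\}h_i$, so that $\mathbb E\|\hat v-\Pi f\|^2\le\Gamma\dim V/n$. Let $\hat f$ be a measurable minimizer of $\|\Pi u-\hat v\|$ over $u\in\mathcal F$. For every $u\in\mathcal F$,

$$\|\hat f-u\|\le2\|\Pi(\hat f-u)\|\le4\|\Pi u-\hat v\|\le4\|u-f\|+4\|\hat v-\Pi f\|$$

Hence $\|\hat f-f\|\le5\operatorname{dist}(f,\mathcal F)+4\|\hat v-\Pi f\|$, which gives the claim. □

*Proof of theorem 2.3(a) and proposition 5.1.* The span of a finite $\frac12$-net of the compact set in lemma 6.3 captures $F(\Theta)$. Apply lemma 6.4. □

### 6.3. Lower bounds

We may take $\Gamma=1$, because dividing a scalar $Y_t$ by $\Gamma$ multiplies both its density bound and every MISE by $\Gamma$.

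Let $e_1,e_2,\dots$ be the Rademacher functions of $[0,\frac12)$, extended by zero. They are orthogonal, integrate to zero, and satisfy $\|e_j\|^2=\frac12$. Set

$$f_*:=\mathbf 1_{[0,1/2)}+\tfrac12\mathbf 1_{[1,2)},\qquad e_0:=-\mathbf 1_{[0,1/2)}+\tfrac12\mathbf 1_{[1,2)},\qquad S_\theta:=\sum_{j\ge1}a_j(\theta)(e_j+e_0)$$

In each construction below, the $a_j$ are smooth nonnegative functions on $\mathbb R^M$ with $\sum_ja_j\le\frac18$. The series and its first derivatives in $\theta$ converge uniformly and are bounded, and $S_\theta$ is nonconstant on $[0,1]^M$.

Let the pairs $(X_t,Y_t)$ be IID, with $X_t\sim N(\theta,I)$ and

$$p(y\mid x,\theta):=f_*(y)+2\Phi(x_1-\theta_1)S_\theta(y)$$

where $\Phi$ is the standard normal distribution function. This has the form (1), with $G$ the conditional quantile function. The marginal density is $f_\theta=f_*+S_\theta\le1$, so assumptions 2.1–2.2 hold.

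The density $p$ has a fixed bounded support, on which it lies between $\frac12$ and $1$, and its $\theta$-gradient is bounded. The three conditions of LS therefore hold, with $\hat\theta_n$ the sample mean of $X_t$. The same bounds show that the PCMC estimator has MISE $O(1/n+1/m)$ uniformly in $\theta$, and that the model is regular. It is thus a benchmark model.

**Lemma 6.5.** *Suppose that the $a_j$ have disjoint supports, and that $N=N_n\to\infty$ of them take the value $a=a(n)\to0$ somewhere on $\Theta$. If $0<na^2/4\le(1-\delta)\log N$ for a fixed $\delta>0$, then $R_n\ge(1-o(1))a^2/2$.*

*Proof.* After relabeling, the family contains $u_j:=u_0+ae_j$ for $1\le j\le N$, where $u_0:=f_*+ae_0$ is a density. Let $P_j$ be the law of an IID sample of size $n$ from $u_j$. Under $P_j$, the variable $\log(dP_j/dP_0)$ has mean $(1+o(1))na^2/4$ and variance $O(na^2)$. So $dP_j/dP_0\le N^{1-\delta/2}$ with $P_j$-probability $1-o(1)$, uniformly in $j$.

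Fix $\tau\in(0,1)$ and an estimator $\hat f$, and let $A_j:=\{\|\hat f-u_j\|^2\le(1-\tau)a^2/2\}$. By orthogonality, the average squared distance from any point to $k$ of the $u_j$ is at least $(1-1/k)a^2/2$. At most $1/\tau$ of the events $A_j$ can therefore occur together. Hence

$$\frac1N\sum_jP_j(A_j)\le o(1)+N^{-\delta/2}\sum_jP_0(A_j)\le o(1)+\frac{N^{-\delta/2}}{\tau}\to0$$

Since $\tau$ is arbitrary, the claim follows. □

*Proof of theorem 2.1(b).* For each large $\ell$, pack the part of $\Theta$ where $1/(\ell+1)<\theta_1<1/\ell$ with cubes of side $w_\ell:=(\ell2^{-\ell})^{1/s}$. There is room for $c\ell^{-2}w_\ell^{-M}$ cubes. Inside each, place a rescaled copy of a fixed smooth bump, with height $2^{-\ell}$. These are the $a_j$.

Their supports are disjoint and their $C^s$ norms are $O(1/\ell)$. The series for $S_\theta$ therefore converges uniformly with all derivatives up to order $s$. As $a\to0$, at least $a^{-M/s+o(1)}$ of the bumps take the value $a$. So lemma 6.5 applies with

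$$\frac{a^2}{2}=(1-2\delta)\frac{M\log n}{sn}$$

Let $\delta\to0$ and combine with part (a). □

The other two constructions use the classical bumps of a non-quasi-analytic class (cf. Hörmander, 1983, section 1.3). If (2) fails, every open interval supports a function $0\le\chi\le1$ that equals one on a nondegenerate closed subinterval, its *plateau*, and satisfies

$$|\chi^{(k)}|\le C_\chi2^kk!\,L_k\qquad(k\ge0) \tag{4}$$

To obtain it, convolve the indicator of a smaller interval with uniform densities of widths $w_k:=\min\{\delta,L_{k-1}/(kL_k)\}$, for $k\ge1$. The total width tends to zero with $\delta$, and $|\chi^{(k)}|\le2^k/(w_1\cdots w_k)$.

*Proof of theorem 2.2(b).* Let $\kappa:=(\gamma-1)/2$. Take $\chi$ supported in $(0,1)$ with $|\chi^{(k)}|\le C2^k(k!)^{\gamma-\kappa}$. For each large $i$, put $\ell:=2^i$. In the interval $1/(i+1)<\theta_1<1/i$, place $\lceil\ell^{\kappa/3}\rceil$ disjoint copies of $\chi$, with width $\ell^{-\kappa/2}$ and height $2^{-\ell}$.

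Since $\ell^{k/2}\le k!\,e^{\sqrt\ell}$, their $k$th derivatives are at most $C2^{-\ell}e^{\kappa\sqrt\ell}\,2^k(k!)^\gamma$. Thus $F$ is Gevrey of order $\gamma$. For small $a$, at least $c(\log(1/a))^{\kappa/3}$ of the bumps take the value $a$. Apply lemma 6.5 with $a^2=c\log\log n/n$ and $c$ small. □

*Proof of theorem 2.3(b).* We now nest the bumps, as functions of $\theta_1$. Regard $[0,1]$ as the plateau of level 0. Inside each plateau of level $\ell-1$, place $\ell+1$ disjoint bumps of level $\ell$ satisfying (4). Let $a_j:=\varepsilon_\ell\chi_j$ when $\chi_j$ has level $\ell$. Choose the heights so that

$$\varepsilon_1\le\tfrac1{16},\qquad0<\varepsilon_{\ell+1}\le\varepsilon_\ell/2,\qquad\varepsilon_\ell\sum_{\chi\text{ of level }\ell}C_\chi\le2^{-\ell}$$

Then $F\in C\{L\}$.

Choose a nested sequence of bumps $j_1,j_2,\dots$ uniformly at random. Let $\theta_1$ be the smallest point common to their plateaus, and set the other coordinates to $\frac12$. Then $f_\theta=f_*+\sum_\ell\varepsilon_\ell(e_{j_\ell}+e_0)$.

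Condition on $j_1,\dots,j_{\ell-1}$. Any two remaining densities differ only on $[0,\frac12)$, and by at most $4\varepsilon_\ell$. The divergence between their sample laws is therefore at most $16n\varepsilon_\ell^2$. Densities with different $j_\ell$ are at least $\varepsilon_\ell$ apart in $L_2$. By convexity of KL and Fano's inequality,

$$\mathbb P\{\|\hat f_n-f_\theta\|<\varepsilon_\ell/2\}\le\frac{16n\varepsilon_\ell^2+\log2}{\log(\ell+1)}$$

This tends to zero along $n_\ell:=\lceil\varepsilon_\ell^{-2}\sqrt{\log(\ell+1)}\rceil$. By Fatou's lemma, there is a fixed $\theta$ for which the corresponding probabilities have limit inferior zero. Since $\sqrt{n_\ell}\,\varepsilon_\ell\to\infty$, the claim follows. □

### 6.4. Regime switching

All constants in this subsection are absolute. The chain $(X_t,Y_t)$ is reversible, and its maximal correlation at lag $j$ is $\lambda^j\le2^{-j}$. Consequently, a sum of $k$ values of a function, taken over distinct dates or over disjoint pairs of adjacent dates, has variance at most $3k$ times that of one term. In particular, assumption 2.1 holds with $\Gamma=3$.

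The main step is to locate regime 2 from adjacent observations. Until the proof of theorem 4.1, suppose that $\lambda\ge1/\log n$ and that $n$ is large.

Let $\mathcal I$ be the set of dyadic intervals $I=[y_I,y_I+\ell)\subset[-2,2)$ with $1/(n\lambda)\le\ell\le1$. Call $I$ *short* if $\ell\le\lambda^2$ and *long* otherwise. Write $g(I)$ and $\varphi(I)$ for integrals over $I$, and set

$$\psi_I:=\mathbf 1_I-\varphi(I),\qquad\Delta_I:=g(I)-\varphi(I),\qquad k:=\lfloor n/6\rfloor$$

Both $g(I)$ and $|\Delta_I|$ are at most $\min\{1,\ell/\sigma\}$. Define

$$T_I:=\frac1{k\sqrt\ell}\sum_{i=1}^k\psi_I(Y_{2i})\quad(I\text{ long}),\qquad T_I:=\frac1{k\lambda\sqrt\ell}\sum_{i=1}^k\psi_I(Y_{2i-1})\psi_I(Y_{2i})\quad(I\text{ short})$$

With $P_{22}:=\lambda+(1-\lambda)\pi$, their means are

$$\mathbb ET_I=\frac{\pi\Delta_I}{\sqrt\ell}\quad(I\text{ long}),\qquad\mathbb ET_I=\frac{\pi P_{22}\Delta_I^2}{\lambda\sqrt\ell}\quad(I\text{ short}) \tag{5}$$

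For short intervals we also have

$$P_{22}|\Delta_I|\le\lambda+\pi\ell/\sigma\le2\lambda \tag{6}$$

**Lemma 6.6.** *The variable $W:=\max_{I\in\mathcal I}|T_I-\mathbb ET_I|$ satisfies $\mathbb EW^2\le C/(n\lambda)$.*

*Proof.* Let $X$ denote the whole regime path. The conditional mean $\mathbb E[T_I\mid X]$ is given by (5), with $\pi$ or $\pi P_{22}$ replaced by an empirical frequency that does not depend on $I$. These frequencies have variances at most $3\pi/k$ and $3\pi P_{22}/k$. Using $\Delta_I^2/\ell\le1/\sigma$, $\pi\le\sigma$ and (6), we obtain

$$\mathbb E\max_I\big(\mathbb E[T_I\mid X]-\mathbb ET_I\big)^2\le C/(n\lambda)$$

Let $U_I$ be the sum appearing in $T_I$, minus its conditional mean given $X$. Then

$$T_I-\mathbb E[T_I\mid X]=\frac{U_I}{\tau_I\sqrt{k\lambda}}$$

where $\tau_I^2:=k\ell/\lambda$ for long intervals and $\tau_I^2:=k\lambda\ell$ for short ones. In both cases $\tau_I\ge c$. It suffices to bound $\mathbb E\max_I(U_I/\tau_I)^4$ by a constant.

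If $U$ is a sum of independent centered variables bounded by 2, and its variance is at most $v$, then

$$\mathbb E[U^4\mathbf 1\{|U|>4\}]\le Cv^2 \tag{7}$$

For $v\ge1$ this follows from $\mathbb EU^4\le3v^2+4v$. For $v<1$ it follows by integrating Bennett's bound $\mathbb P(|U|\ge x)\le2(ev/(2x))^{x/2}$ over $x\ge4$.

Apply (7) conditionally on $X$. With $b(x):=\mathbb E[\psi_I(Y_t)^2\mid X_t=x]$, we may take $v_I=\sum_ib(X_{2i})$ for long intervals and $v_I=\sum_ib(X_{2i-1})b(X_{2i})$ for short ones. It remains to show that

$$\sum_{I\in\mathcal I}\mathbb Ev_I^2/\tau_I^4\le C \tag{8}$$

We have $b\le1$ and $b(x)\le\ell+g(I)\mathbf 1\{x=2\}$. Hence $\mathbb Eb\le2\ell$, and $\mathbb Eb^j\le C(\ell^j+\sigma g(I)^j)$ for $j=2,4$.

For long intervals, $\mathbb Ev_I^2\le C(k^2\ell^2+k\ell)\le Ck^2\ell^2$. Each contributes at most $C\lambda^2$ to (8), and there are at most $8/\lambda^2$ of them.

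For short intervals, use $\mathbb E[h(X_1)h(X_2)]=(1-\lambda)(\mathbb Eh)^2+\lambda\mathbb Eh^2$ with $h=b$ and $h=b^2$. Since $k\lambda^2\ge1$,

$$\begin{aligned}\mathbb Ev_I^2&\le k^2\big(\mathbb E[b(X_1)b(X_2)]\big)^2+3k\,\mathbb E[b(X_1)^2b(X_2)^2]\\&\le C\big\{k^2\ell^4+(k^2\lambda^2\sigma^2+k\lambda\sigma)\,g(I)^4\big\}\end{aligned}$$

There are $4/\ell$ intervals of length $\ell$, and their values of $g(I)^4$ sum to at most $\min\{1,\ell/\sigma\}^3$. Together they contribute at most

$$C\left(\frac{\ell}{\lambda^2}+\min\Big\{\frac{\sigma^2}{\ell^2},\frac\ell\sigma\Big\}+\frac1{k\lambda\ell}\right)$$

Each term has a bounded sum over dyadic $\ell\in[1/(n\lambda),\lambda^2]$. This proves (8). □

Let $\hat I$ maximize $T_I$. For a constant $A$, let $\mathcal F_I$ be the compact set consisting of $\varphi$ and all $f_\theta$ with $1/A\le\sigma/\ell\le A$ and $|\mu-y_I|\le A\ell$.

**Lemma 6.7.** *If $A$ is a sufficiently large constant, then $\mathbb E\operatorname{dist}(f_\theta,\mathcal F_{\hat I})^2\le C/(n\lambda)$. Moreover, each $\mathcal F_I$ is captured by a subspace of dimension at most $C$.*

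*Proof.* Let $\delta:=\pi/\sqrt\sigma$. The distance is always at most $\|f_\theta-\varphi\|\le C\delta$. If $\sigma<1/(n\lambda)$, then $\delta^2\le\sigma$ gives the first claim.

Otherwise, let $I^*\in\mathcal I$ contain $\mu$ and have length in $[\sigma,2\sigma)$. Then $g(I^*)\ge0.34$ and $\varphi(I^*)\le0.2$. By (5) and $P_{22}\ge\lambda$, we get $\mathbb ET_{I^*}\ge\delta/100$.

Suppose that $W\le\delta/400$. The mean (5), evaluated at $I=\hat I$, is then at least $\delta/200$. By (6) it is at most $2\pi|\Delta_I|/\sqrt\ell$. Therefore

$$c\sqrt{\ell/\sigma}\le|\Delta_I|\le\min\{1,\ell/\sigma\}$$

It follows that $\ell\asymp\sigma$ and $|\Delta_I|\ge c$. Either $g(I)\ge c$, which places $I$ within $C\sigma$ of $\mu$, or $\varphi(I)\ge c$, which forces $\ell\ge c$. In both cases $|\mu-y_I|\le C\ell$, so $f_\theta\in\mathcal F_{\hat I}$ when $A$ is large.

If instead $W>\delta/400$, the distance is at most $CW$. Lemma 6.6 now gives the first claim.

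For the second claim, a difference of two members of $\mathcal F_I$ has the form $v-t\varphi$, where $v=\pi g-\pi'g'$ and $t\in\mathbb R$. Consider the isometry $u\mapsto\sqrt\ell\,u(y_I+\ell\,\cdot)$ of $L_2$. It sends $\pi g$ to $\ell^{-1/2}\pi$ times a normal density whose parameters lie in a fixed compact set. By lemma 6.3, it sends every nonzero $v$, after normalization, into one compact set $\mathcal S$ that does not depend on $I$.

The image of $\varphi$ has constant norm and is bounded by $\sqrt\ell$, so it tends weakly to zero as $\ell\to0$. By compactness of $\mathcal S$, there is an $\ell_0$ such that $|\langle v,\varphi\rangle|\le\frac12\|v\|\|\varphi\|$ whenever $\ell\le\ell_0$. This implies $\|v\|\le2\|v-t\varphi\|$. For such $I$, the span of $\varphi$ and the preimage of a finite $\frac14$-net of $\mathcal S$ captures $\mathcal F_I$. For the finitely many $I$ with $\ell>\ell_0$, apply lemma 6.3 to $\mathcal F_I$ directly. □

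*Proof of theorem 4.1.* There are four steps.

*Step 1: upper bound for $R_n^{\rm sym}$.* Densities with $\sigma\le1/n$ are within $Cn^{-1/2}$ of $\varphi$. On the rest of $\Theta$, the map $F$ has Lipschitz constant $n^{O(1)}$. So $F(\Theta)$ has a $Cn^{-1/2}$-net of size $n^{O(1)}$. Let $\hat f$ minimize $\|u\|^2-2n^{-1}\sum_tu(Y_t)$ over this net, and let $u^*$ be the net point nearest to $f_\theta$. With $Z(h):=n^{-1}\sum_th(Y_t)-\langle h,f_\theta\rangle$,

$$\|\hat f-f_\theta\|^2\le\|u^*-f_\theta\|^2+2Z(\hat f-u^*)$$

For $|h|\le1$, Bernstein's inequality for stationary reversible chains with spectral gap at least $\frac12$ (Paulin, 2015) gives

$$\mathbb P(|Z(h)|\ge x)\le2\exp\{-cnx^2/(\operatorname{Var}h(Y_t)+x)\}$$

Here $\operatorname{Var}h(Y_t)\le\|h\|^2$. With probability $1-O(1/n)$, every net point $u$ therefore satisfies

$$|Z(u-u^*)|\le C\big(\|u-u^*\|\sqrt{\log n/n}+\log n/n\big)$$

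The loss is bounded, so $R_n\le R_n^{\rm sym}\le C\log n/n$.

*Step 2: upper bound for $R_n$.* By step 1 we may assume $\lambda\ge1/\log n$. The interval $\hat I$ uses only the first third of the sample. Apply lemma 6.4 to $\mathcal F_{\hat I}$ using the last third. The two thirds are within $C2^{-n/3}$ of being independent in total variation, and the loss is bounded. Lemma 6.7 gives $R_n\le C/(n\lambda)$.

*Step 3: lower bounds without covariates.* Let $\pi=\sigma=\nu/n$ with $0<\nu\le c_0\log n$. Take $N\ge n/\nu$ values of $\mu$ spaced $\sigma$ apart. The corresponding densities have squared distances at least $c\nu/n$.

Permute the sample uniformly at random, which does not affect a symmetric estimator. Let $K$ be the number of dates in regime 2. Given $K$, the likelihood ratio against an IID sample from $\varphi$ is the average of $\prod_{t\in S}(g/\varphi)(Y_t)$ over all sets $S$ of $K$ dates.

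Let $\zeta:=\int g^2/\varphi-1\le C/\sigma$, and let $S,S'$ be independent uniformly chosen sets of size $K$. The second moment of the likelihood ratio is

$$\mathbb E(1+\zeta)^{|S\cap S'|}\le(1+K\zeta/n)^K\le\exp(K^2\zeta/n)$$

The first inequality holds because a hypergeometric variable is dominated in convex order by the corresponding binomial (Hoeffding, 1963, theorem 4). By Jensen's inequality and convexity of KL, the divergence of the permuted sample is at most

$$\zeta\,\mathbb EK^2/n\le C(\nu^2+3\nu)/\nu=C(\nu+3)$$

For small $c_0$ and large $n$, Fano's inequality shows that $\mu$ is misidentified with probability at least $\frac12$. Taking $\nu=c_0\log n$ gives $R_n^{\rm sym}\ge c\log n/n$.

When $\lambda=0$ the sample is exchangeable, so the same testing bound applies to ordered data. For general $\lambda$, couple the chain with its IID sequence of fresh draws. A first discrepancy requires a copying step at a date where two successive fresh draws differ. Its probability is at most $2n\lambda\pi=2\lambda\nu$. Take $c_0\le\frac18$ and $\nu=c_0\min\{\log n,1/\lambda\}$. The probability of misidentification is still at least $\frac14$, and hence $R_n\ge c\nu/n$.

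*Step 4: observed regimes.* Varying $\mu$ at $\pi=\sigma=\frac14$ shows that the model is regular, so $R_n^X\ge c/n$.

For the upper bound, set $\hat\pi:=(K/n)\mathbf 1\{K\ge4\}$. Then $\mathbb E(\hat\pi-\pi)^2\le C\pi/n$. When $K\ge4$, let $\hat g$ be the normal density with the sample mean $\hat\mu$ and sample variance $\hat\sigma^2$ of the regime 2 observations. We claim that

$$\mathbb E[\|\hat g-g\|^2\mid X]\le C/(K\sigma)$$

By scaling, it suffices to treat $\mu=0$ and $\sigma=1$. The loss is at most $C(\hat\mu^2+(\hat\sigma-1)^2)$ when $\hat\sigma\ge\frac12$, and at most $C/\hat\sigma$ otherwise. The claim follows from $\mathbb E\hat\sigma^{-2}\le3$, $\mathbb P(\hat\sigma<\frac12)\le e^{-cK}$ and the Cauchy–Schwarz inequality.

Since $f_{\hat\theta}-f_\theta=\hat\pi(\hat g-g)+(\hat\pi-\pi)(g-\varphi)$, the MISE of $f_{\hat\theta}$ is at most $C\pi/(n\sigma)\le C/n$.

Finally, simulate $m$ steps of the fitted chain from state 1. It can be coupled with a stationary copy so that they differ only with probability at most $\hat\pi$, and then for a geometric time. The simulated frequency of state 2 thus has mean squared error at most $C\hat\pi/m$. The simulation error is at most

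$$\frac Cm\,\mathbb E\big[\hat\pi\|\hat g-\varphi\|^2\big]\le\frac{C\pi}{m\sigma}\le\frac Cm$$

With $m\ge n$, the PCMC estimator has MISE at most $C/n$. □
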